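\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Vanishing Cycles: Last-Iterate Bounds Without Optimism\\ for Large Smoothed Zero-Sum Games with Spread Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient dynamics and their energy-preserving discretizations can orbit the Nash equilibrium of a zero-sum game forever. We show that in large normal-form games these orbits are fragile. Take any $n\times n$ payoff matrix of spectral norm at most one, and add independent Gaussian noise of variance $\sigma^2/n$ to each entry, for any fixed $\sigma>0$. Suppose the resulting equilibrium is spread, meaning that its Euclidean norm is within a constant factor of that of uniform play. This holds with high probability if the original matrix has bounded row and column sums. Then, with high probability, the projected gradient flow and projected implicit midpoint gradient descent at any fixed learning rate are within relative Euclidean distance $O(T^{-1/7}+n^{-1/14})$ of equilibrium at time $T$, from every spread starting point. The constants do not depend on $n$. Plain simultaneous and alternating gradient descent with a small learning rate $\eta$ reach, and remain within, relative distance $O(\eta^{1/9}+n^{-1/14})$. These results follow from a characterization for deterministic delocalized matrices with Gaussian linear costs and spread equilibria: orbits of constant relative size survive as $n\to\infty$ exactly when a constant fraction of the frequencies of the equilibrium subgame cluster at one point. The exponents in our upper and lower bounds do not match.
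\end{abstract}

\section{Introduction}

Zero-sum games are the basic model of competition between learning agents, and the basic obstacle to learning in them is rotation. Continuous-time regularized learning is Hamiltonian \cite{BP19}, and it is recurrent when there is an interior equilibrium \cite{MPP18}. Simultaneous discrete updates move away from such an equilibrium \cite{BP18}. Alternating updates cycle in unconstrained games \cite{BGP20}.

There are two standard remedies. One is to average the iterates, which gives alternating gradient descent an $O(1/T)$ rate in matrix games \cite{NIKD26}. The other is to add damping through an optimistic or extragradient step. The last iterate then has duality gap $O(1/\sqrt T)$ \cite{COZ22}, and optimistic gradient descent converges linearly at an instance-dependent rate \cite{WLZL21}.

Less is known beyond the worst case. Anagnostides and Sandholm \cite{AS24} studied damped methods in the smoothed model of Spielman and Teng \cite{ST04}, where an arbitrary game is perturbed by Gaussian noise. Their iteration bounds are polynomial in the dimension and logarithmic in the accuracy. Average-case rates are known for unconstrained bilinear games \cite{DPS21}, and the equilibria of Gaussian games are studied in \cite{BE98,CM26,Z26}. We know of no earlier smoothed last-iterate guarantee for undamped dynamics.

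Xue and Bailey \cite{XB26} recently introduced a method with no damping at all. In unconstrained bilinear games, their implicit midpoint gradient descent (IMGD) keeps the distance to every equilibrium constant, at every learning rate. They propose this behavior as the local model for normal-form games once the equilibrium support is known, and they ask whether the support can be found during learning.

We show that large smoothed games with spread equilibria behave very differently from this local model. Many actions have very small equilibrium weight. An oscillation that involves a constant fraction of the actions must push some of them against the boundary of the simplex, and these contacts remove energy. The constraints therefore supply the damping that the algorithm lacks.

\subsection{Our Contributions}

Throughout, distance means Euclidean distance relative to the norm of uniform play. The equilibrium and the starting point are assumed to be spread. The results hold with high probability, for all such starting points at once, with constants independent of the number $n$ of actions.

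\emph{A spectral characterization.} Let the payoff matrix be deterministic, of bounded norm and delocalized (Definition~\ref{def:deloc}), and let the linear costs have a Gaussian component. Let $n\rho(\tau)$ be the largest number of frequencies of the equilibrium subgame in an interval of length $1/\tau$. For the gradient flow and for IMGD at any fixed learning rate, Theorem~\ref{thm:main} places the worst-case distance at time $T\le\sqrt n$ between $c\rho(T)^{3/2}$ and $C\rho(T^{1/4})^{7/16}$.

\emph{Smoothed games.} Noise of any fixed size in spectral norm makes an arbitrary matrix delocalized and breaks up all clusters of frequencies. The distance is then $O(T^{-1/7}+n^{-1/14})$, and the last iterate identifies the support up to a vanishing fraction of the actions (Theorem~\ref{thm:smooth}). Plain gradient descent inherits a similar distance bound when its learning rate is small (Theorem~\ref{thm:gd}).

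For example, take the identity payoff matrix, which is matching pennies with $n$ actions. It has orbits of constant relative radius for every $n$. After a Gaussian perturbation of any fixed size, every orbit from a spread starting point shrinks to relative radius $O(n^{-1/14})$. Table~\ref{tab} compares our guarantees with earlier ones.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.27\linewidth}p{0.25\linewidth}p{0.40\linewidth}}
\toprule
\textbf{Method}&\textbf{Games}&\textbf{Guarantee}\\
\midrule
IMGD \cite{XB26}&Unconstrained&Distance is constant; $O(1/T)$ time average\\
Alternating GD \cite{NIKD26}&Matrix games&$O(1/T)$ time average\\
Optimistic GD \cite{COZ22}&Matrix games&Last-iterate gap $O(1/\sqrt T)$\\
Optimistic GD \cite{AS24}&Smoothed&$\mathrm{poly}(n,1/\sigma)\log(1/\epsilon)$ iterations\\
\textbf{Flow; IMGD, any fixed $\eta$}&Smoothed, spread&\textbf{Last-iterate distance} $O(T^{-1/7}+n^{-1/14})$\\
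\textbf{GD; alternating GD}&Smoothed, spread&\textbf{Last-iterate distance} $O(\eta^{1/9}+n^{-1/14})$ after $\eta^{-16/9}$ steps, for small $\eta$\\
\bottomrule
\end{tabular}
\caption{Guarantees for gradient methods in zero-sum games. New results are in bold. The rows use different error measures.}
\label{tab}
\end{table}

The proofs borrow several ideas. Testing one frequency at a time follows the Hautus observability test \cite{H69}. The split into nearly sparse and well-spread vectors is that of Rudelson and Vershynin \cite{RV08}. Lemma~\ref{lem:hit} adapts the finite-energy argument from percolation \cite{NS81}, and our eigenvalue counts are estimates of Wegner type \cite{W81}.

\subsection{Outline of Paper}

Section 2 defines the games and the dynamics. Section 3 shows how random costs place the equilibrium near the boundary. Section 4 proves the spectral characterization, and Section 5 applies it to smoothed games. Section 6 discusses limitations, and Section 7 concludes.

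\section{Preliminaries}

\subsection{Two-Player Zero-Sum Games}

Each player has $n$ actions. We scale mixed strategies to have total mass $n$, so that
\[
X=\Big\{x=(x_1,x_2)\in\mathbb R^{2n}_{\ge0}:\ \textstyle\sum_i x_{1,i}=\sum_i x_{2,i}=n\Big\}
\]
and uniform play is the all-ones vector $\one$. Player 1 maximizes, and player 2 minimizes, $x_1^\top Ax_2+b_1^\top x_1-b_2^\top x_2$. The stacked gradient field is $Gx+b$, where
\[
G=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\b_2\end{pmatrix}.
\]
Norms are Euclidean or spectral unless marked. Inequalities and absolute values of vectors are coordinatewise, and $y_J$ is $y$ with the coordinates outside $J$ set to zero. Let $\mathcal C$ be the space of vectors that are constant on each player's actions, and let $H=\mathcal C^\perp$. The letter $\Lambda$ denotes an element of $\mathcal C$ that may change between occurrences.

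A profile $x^\star\in X$ is a Nash equilibrium exactly when
\begin{equation}\label{eq:kkt}
Gx^\star+b+s^\star\in\mathcal C\quad\text{for some }s^\star\ge0\text{ with }\ip{x^\star}{s^\star}=0 .
\end{equation}
Let $S=S_1\cup S_2$ be its support. The \emph{margins} are the entries of $\mu=x^\star+s^\star$. Thus the margin of a used action is its weight, and the margin of an unused action is its payoff deficit.

Let $F$ be the space of vectors in $H$ supported on $S$, and let $P$ be the orthogonal projection onto $F$. The equilibrium subgame is described by the skew-symmetric operator $G_F=PGP$ on $F$. We write its eigenvalues as $\ii\lambda$, call the numbers $\lambda$ \emph{frequencies}, and put
\[
\rho(\tau)=\frac1n\max_{u\in\mathbb R}\#\{\text{frequencies in }[u,u+1/\tau]\},
\]
counting multiplicity. The distance to equilibrium at time $t$ is $\delta_t=\|x^t-x^\star\|/\sqrt n$.

\subsection{Gradient Based Methods}

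Let $\Pi$ be the Euclidean projection onto $X$. None of the following dynamics changes if an element of $\mathcal C$ is added to the gradient field.

\paragraph{Gradient flow.} The projected flow is the unique Lipschitz path in $X$ that satisfies, almost everywhere,
\[
\dot x=Gx+b+s-\Lambda,\qquad s\ge0,\quad \ip sx=0 ;
\]
see \cite{B73}. By \eqref{eq:kkt} and skew-symmetry,
\begin{equation}\label{eq:flowenergy}
\tfrac{d}{dt}\|x-x^\star\|^2=-2\ip x{s^\star}-2\ip{x^\star}s .
\end{equation}

\paragraph{Gradient descent (GD and AGD).} Simultaneous gradient descent is $x^{t+1}=\Pi(x^t+\eta(Gx^t+b))$. In the alternating version, player 2 uses $x_1^{t+1}$ in place of $x_1^t$.

\paragraph{Implicit midpoint gradient descent.} We extend the rule of \cite{XB26} to $X$ by
\begin{equation}\label{eq:imgd}\tag{IMGD}
m^t=\Pi\big(x^t+\tfrac\eta2(Gm^t+b)\big),\qquad x^{t+1}=\Pi(2m^t-x^t).
\end{equation}
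Without the projections this is exactly their rule. The map $x^t\mapsto m^t$ is the resolvent of a maximal monotone operator. Hence it is well defined for every $\eta>0$, and $x^t\mapsto2m^t-x^t$ is nonexpansive \cite{LM79}. The optimality conditions of the two projections give
\begin{equation}\label{eq:step}
\begin{aligned}
m^t&=x^t+\tfrac\eta2g^t,& g^t&=G(m^t-x^\star)+s^t-s^\star-\Lambda,\\
x^{t+1}&=x^t+\eta g^t+\nu^t,\qquad& \nu^t&=p^t-\Lambda,
\end{aligned}
\end{equation}
where $g^t,\nu^t\in H$, $s^t,p^t\ge0$ and $\ip{s^t}{m^t}=\ip{p^t}{x^{t+1}}=0$.

\begin{proposition}\label{prop:energy}
For \ref{eq:imgd}, the energy drop $\Delta_t=\|x^t-x^\star\|^2-\|x^{t+1}-x^\star\|^2$ equals
\[
\Delta_t=2\eta\ip{m^t}{s^\star}+2\ip{x^\star}{\eta s^t+p^t}+\|\nu^t\|^2 .
\]
Moreover $\|m^t-x^\star\|\le\|x^t-x^\star\|$, and $\|g^t\|^2\le\|G(m^t-x^\star)\|^2+4\Delta_{t-1}/\eta^2$ for $t\ge1$.
\end{proposition}

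\begin{proof}
Put $y=x^t+\eta g^t$. Then
\begin{align*}
\|x^t-x^\star\|^2-\|y-x^\star\|^2&=-2\eta\ip{m^t-x^\star}{g^t}=2\eta\big(\ip{m^t}{s^\star}+\ip{x^\star}{s^t}\big),\\
\|y-x^\star\|^2-\|x^{t+1}-x^\star\|^2&=\|\nu^t\|^2+2\ip{x^\star}{p^t}.
\end{align*}
This proves the first claim. The second follows because $m^t$ is the midpoint of $x^t$ and $y$.

For the third, the constant subtracted in $\nu^{t-1}$ is a mean of $p^{t-1}$ and so is nonnegative. Hence $x^t\le2m^{t-1}$, and
\[
\ip{g^t}{s^t-s^\star}=\tfrac2\eta\ip{m^t-x^t}{s^t-s^\star}\le\tfrac2\eta\ip{x^t}{s^\star}\le2\Delta_{t-1}/\eta^2 .
\]
Therefore $\|g^t\|^2\le\ip{g^t}{G(m^t-x^\star)}+2\Delta_{t-1}/\eta^2$, and Young's inequality finishes the proof.
\end{proof}

In particular, $\delta_t$ is nonincreasing for both the flow and \ref{eq:imgd}.

\subsection{Delocalized Games with Random Costs}

We need a way to say that a change in a few weights is felt by most of the opponent's actions.

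\begin{definition}\label{def:deloc}
The matrix $A$ is \emph{$(\alpha,\kappa)$-delocalized} if $\|(Gv-\Lambda)_J\|\ge\kappa\|v\|$ for every $v$ with at most $\kappa n$ nonzero entries, every $\Lambda\in\mathcal C$, and every set $J$ that contains at least $\alpha n$ actions of each player.
\end{definition}

The inequality extends to complex $v$ and $\Lambda$, and it remains true when $\kappa$ is decreased.

\paragraph{Standing assumptions for Sections 3 and 4.} Fix $L,\sigma,\eta>0$, $R\ge2$ and $0<\kappa\le1/(2R^2)$. The matrix $A$ is deterministic and $(1/(2R^2),\kappa)$-delocalized, with $\|A\|\le L$. The costs are $b=\bar b+\sigma\xi$, where $\bar b$ is arbitrary and $\xi$ is a standard Gaussian vector. Only the component of $\xi$ in $H$ matters, so we take $\xi\in H$. Constants $c,C>0$ depend only on the fixed parameters, and $n$ is large in terms of them.

We call the equilibrium \emph{spread} if $\|x^\star\|\le R\sqrt n$, and we work on the event
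\[
\mathcal E=\{\|x^\star\|\le R\sqrt n,\ \|\xi\|\le2\sqrt n\}.
\]
The second condition fails with probability at most $e^{-cn}$. On $\mathcal E$, Cauchy--Schwarz gives $|S_1|,|S_2|\ge n/R^2$. All frequencies lie in $[-L,L]$, so
\begin{equation}\label{eq:rholow}
\rho(\tau)\ge c/\tau\qquad(\tau\ge1).
\end{equation}

\section{Random Costs and the Boundary of the Simplex}

We first show that small margins are not too numerous. We then show that they are scattered so well that no low-dimensional family of vectors avoids them.

\subsection{The Law of the Margins}

For a candidate support $S$, let $Q_S=\{\mu>0:\mu_S\in X\}$. This set has dimension $2n-2=\dim H$. With $P_H$ the projection onto $H$, define the affine map
\[
\xi_S(\mu)=-\sigma^{-1}P_H(G\mu_S+\mu_{S^c}+\bar b).
\]

\begin{lemma}\label{lem:law}
Almost surely the equilibrium is unique, $\mu>0$, and $G_F$ is invertible. In particular $|S_1|=|S_2|=:k$. Given $S$, the vector $\mu$ has density proportional to $\exp(-\|\xi_S(\mu)\|^2/2)$ on $Q_S$.
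\end{lemma}

\begin{proof}
Condition \eqref{eq:kkt} says that $\xi=\xi_S(\mu)$ with $\mu$ in the closure of $Q_S$. The map $\xi_S$ is injective on the affine hull of $Q_S$ exactly when $G_F$ is invertible. The images of the non-injective maps, and of the boundaries of the sets $Q_S$, are null sets. So almost surely every equilibrium has $\mu>0$ and $G_F$ invertible.

Equilibria $(x,s)$ and $(x',s')$ for costs $b$ and $b'$ satisfy
\begin{equation}\label{eq:mono}
\ip{x-x'}{b-b'}=\ip x{s'}+\ip{x'}s\ge0 .
\end{equation}
For $b=b'$ this forces equal supports, and then $x=x'$. The density is obtained by an affine change of variables.
\end{proof}

We use one principle repeatedly. If $Y$ has density $\pi$ and $\Theta$ is injective and piecewise smooth, then
\begin{equation}\label{eq:cov}
\mathbb E\big[\,|\det\Theta'(Y)|\;\pi(\Theta(Y))/\pi(Y)\big]\le1 .
\end{equation}

\begin{lemma}\label{lem:few}
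Outside an event of probability $\exp(-cn^{2/5})$, the following hold on $\mathcal E$ for all $\theta\in[n^{-3/5},1]$.
\begin{enumerate}
\item[(a)] At most $C\theta n$ margins are smaller than $\theta$.
\item[(b)] At most $C\theta n$ frequencies satisfy $|\lambda|\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove each bound for a fixed $\theta$ with failure probability $e^{-\theta n}$, and then to sum over dyadic $\theta$. In each part, let $N$ be the number being bounded.

(a) Condition on $S$, and put $\psi(u)=u+\min(u,\theta)$. Let $\Theta:Q_S\to Q_S$ apply $\psi$ to every coordinate and then rescale each player's support coordinates to have sum $n$. This map is injective. Indeed, if $\psi(x)=r\psi(x')$ on one player's support with $r>1$, then $x>x'$ there, although the sums agree.

On one player's support let $Z=\sum_i\psi(\mu_i)\le(1+\theta)n$. Comparing the volumes of the cones over a surface element and over its image gives the Jacobian
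\[
\Big(\frac nZ\Big)^k\prod_i\psi'(\mu_i)\cdot\frac1n\sum_i\frac{\psi(\mu_i)}{\psi'(\mu_i)}\ \ge\ e^{-\theta n}\prod_i\psi'(\mu_i),
\]
since $\psi(u)/\psi'(u)\ge u$. The full Jacobian is therefore at least $2^Ne^{-2\theta n}$. On $\mathcal E$ we have $\|\Theta(\mu)-\mu\|\le C\theta\sqrt n$, so the density ratio is at least $e^{-C\theta n}$. Now \eqref{eq:cov} gives $\mathbb E[2^N1_{\mathcal E}]\le e^{C\theta n}$, and Markov's inequality applies.

(b) Without conditioning, let $\Theta(\xi)=\xi+(\theta/\sigma)P_Hx^\star$. This map is injective by \eqref{eq:mono}. Where the support is constant, $x^\star$ is affine in $b$ with derivative $-G_F^{-1}P$. The Jacobian is therefore
\[
\det(I-\theta G_F^{-1})=\prod_\lambda(1+\theta^2/\lambda^2)^{1/2}\ge2^{N/2}.
\]
The density ratio on $\mathcal E$ is again at least $e^{-C\theta n}$, and we conclude as before.
\end{proof}

\subsection{Small Margins Cannot Be Avoided}

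\begin{lemma}\label{lem:hit}
For every $\gamma>0$ there is $c_\gamma>0$ such that, for every $S$, every $J\subseteq S$ with $|J|\ge\gamma n$, and every $\theta\in[n^{-1/2},1]$,
\[
\mathbb P\big(\mathcal E\text{ holds and }\mu_i>\theta\text{ for all }i\in J\ \big|\ S\big)\le e^{-c_\gamma\theta n}.
\]
\end{lemma}

\begin{proof}
Let $\Omega\subseteq Q_S$ be this event. We may assume $k\ge n/R^2$, since otherwise $\Omega$ is empty. Call $i\in J$ \emph{movable} at $\mu$ if $\mu_i\le K$ and $|(G^\top\xi)_i|\le K$. On $\Omega$ we have $\sum_{i\in S}\mu_i=2n$ and $\|G^\top\xi\|\le2L\sqrt n$. So for a large constant $K=K(\gamma)$, at least $\gamma n/2$ indices are movable.

Fix $r\le\min(k,\gamma n)/2$. For $U\subseteq J$ of size $r$, let $\Omega_U$ be the part of $\Omega$ on which all of $U$ is movable. Let $\Theta_U$ multiply the coordinates in $U$ by $\theta/K$, and divide the mass removed from each player evenly among that player's other actions in $S$. This map is linear and block triangular, and it preserves both sums. It therefore maps $Q_S$ into itself with Jacobian $(\theta/K)^r$.

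On $\Omega_U$ the displacement $d=\Theta_U(\mu)-\mu$ satisfies $\|d_U\|_\infty\le K$ and $\|d_{U^c}\|\le Cr/\sqrt n$. Hence $\|d\|^2\le Cr$ and $|\ip{G^\top\xi}d|\le Cr$, so the density ratio is at least $e^{-Cr}$. The sets $\Theta_U(\Omega_U)$ are disjoint, because $U$ can be recovered as the set of indices in $J$ with margin at most $\theta$. Thus
\[
1\ge\Big(\frac{\theta e^{-C}}K\Big)^r\sum_U\mathbb P(\Omega_U\mid S)\ge\Big(\frac{\theta e^{-C}}K\cdot\frac{\gamma n}{2r}\Big)^r\,\mathbb P(\Omega\mid S).
\]
Take $r=\lfloor c\theta n\rfloor$, with $c$ so small that the last base is at least $e$.
\end{proof}

The next lemma is the form in which we use this fact.

\begin{lemma}\label{lem:pin}
Fix $\gamma>0$ and $K\ge1$. There are constants $c,C$ with the following property. Given $S$ and $h\in[n^{-1/2},c]$, fix a family of at most $h^{-Khn}$ subspaces of $\mathbb R^{2n}$, each of dimension at most $Khn$. Outside an event of conditional probability $e^{-hn}$, the following holds on $\mathcal E$. If $y\le Kx^\star$, and $y_i\ge u>0$ for at least $\gamma n$ indices, then every $V$ in the family satisfies
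\[
u\le C\Big(h\log\frac1h+\frac{\dist(y,V)}{\sqrt{hn}}\Big).
\]
\end{lemma}

\begin{proof}
As $y'$ ranges over a subspace of dimension $d$, the sets $\{i\in S:y'_i>1\}$ form a class of VC dimension at most $d$. By the Sauer--Shelah lemma there are at most $\sum_{l\le d}\binom{2n}{l}$ of them. Let $\mathcal J$ consist of all sets of size at least $\gamma n/2$ that are obtained from such a set, for some $V$ in the family, by deleting at most $hn$ indices. Then $|\mathcal J|\le h^{-Chn}$. Apply Lemma~\ref{lem:hit} with $\theta=C'h\log(1/h)$ and $C'$ large. Outside the stated event, every member of $\mathcal J$ contains an index of margin at most $\theta$.

If $\dist(y,V)>u\sqrt{hn}/3$, we are done. Otherwise let $y'\in V$ be nearest to $y$. At most $hn$ indices have $|y_i-y_i'|\ge u/3$. Delete them from $\{i\in S:y'_i>2u/3\}$. The positive coordinates of $y$ lie in $S$, so at least $(\gamma-h)n$ indices remain, and they form a member of $\mathcal J$. One of them therefore satisfies $u/3<y_i\le K\mu_i\le K\theta$.
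\end{proof}

\section{Cycles and the Spectrum of the Equilibrium Subgame}

For either the flow or \ref{eq:imgd}, let $\Rad(T)$ be the supremum of $\delta_T$ over all starting points $x^0\in X$ with $\delta_0\le R$. When the equilibrium is spread, these starting points include uniform play.

\begin{theorem}\label{thm:main}
Under the standing assumptions, the following holds with probability at least $1-\exp(-n^{1/3})$. If $\|x^\star\|\le R\sqrt n$, then for both the flow and \ref{eq:imgd}, and for all integers $1\le T\le\sqrt n$,
\[
c\,\rho(T)^{3/2}\le\Rad(T)\le C\,\rho(T^{1/4})^{7/16}.
\]
Moreover, for all integers $1\le\tau\le\sqrt n$ and $T\ge8\tau$, every trajectory with $\delta_0\le R$ satisfies
\begin{equation}\label{eq:rec}
\delta_T\le C\Big(\rho(\tau)^{7/16}+\tau^{7/2}\,\delta_{\lceil T/2\rceil}^2/T\Big).
\end{equation}
\end{theorem}

Consider a sequence of such games with the same parameters. By Borel--Cantelli, almost surely on the event that the equilibria are eventually spread,
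\[
\lim_{T\to\infty}\limsup_{n\to\infty}\Rad_n(T)=0
\quad\Longleftrightarrow\quad
\lim_{\tau\to\infty}\limsup_{n\to\infty}\rho_n(\tau)=0 .
\]

Section 4.1 decomposes a stretch of trajectory into frequencies, and Section 4.2 bounds each component. Sections 4.3 and 4.4 prove the two sides of the theorem. We work on $\mathcal E$ and assume the conclusions of Lemma~\ref{lem:few}.

\subsection{Decomposition into Frequencies}

Take a trajectory that starts within distance $R$, and a window of integer length $\tau$ that begins at an integer time at least $1$. Shift time so that the window is $[0,\tau]$. For the flow, put $e^t=x^t-x^\star$ and let $\avg$ be the average over $[0,\tau]$. For \ref{eq:imgd}, put $e^t=m^t-x^\star$ and let $\avg$ be the average over $t=0,\dots,\tau-1$. Define
\[
D=\frac{\delta_{-1}^2-\delta_\tau^2}{\tau},\qquad \beta=\frac{x^\tau-x^0}\tau,\qquad z_j=\exp(2\pi\ii j/\tau),\qquad \hat e_j=\avg(z_j^{-t}e^t).
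\]
Thus $D$ measures the rate of energy loss. Hats denote the same transform of other signals. Note that $\hat e_j$ has zero sum for each player, $\|\hat e_j\|\le R\sqrt n$, and $\|\beta\|\le2R\sqrt n/\tau$.

To suppress the effect of the endpoints, we use the weight $\chi(t)=(2\sin(\pi t/\tau))^{24}$ and set
\begin{equation}\label{eq:v}
v_j=\avg(z_j^{-t}\chi(t)e^t)=\sum_{|l|\le12}(-1)^l\binom{24}{12+l}\hat e_{j+l}.
\end{equation}
By Parseval's identity, $\sum_j\|v_j\|^2=\avg(\chi^2\|e\|^2)$. Here $j$ ranges over $\mathbb Z$ for the flow, and over $-\tau/2<j\le\tau/2$ for \ref{eq:imgd}. Also $\avg\chi^2\ge1$ when $\tau\ge2$.

Feasibility gives $e^t\ge-x^\star$, and hence $|e^t|\le e^t+2x^\star$. Consequently
\begin{equation}\label{eq:feas}
-v_0\le Cx^\star,\qquad |v_j|-v_0\le Cx^\star .
\end{equation}

\begin{lemma}\label{lem:freq}
For each of the two dynamics there are $a>0$ and smooth functions $\omega,\varphi$ on a neighborhood of $[-a,a]$, depending only on $L$ and $\eta$, with $\omega$ real, $\omega(0)=0$ and $\omega'>0$, such that the following hold for $\tau\ge C$. Write $\omega_j=\omega(j/\tau)$ and $\varphi_j=\varphi(j/\tau)$.
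\begin{enumerate}
\item[(a)] There is $f\ge0$ with $\ip\mu f\le CDn$ such that, for $|j|\le a\tau+12$,
\[
P(\ii\omega_j-G)\hat e_j=P(q_j+\varphi_j\beta)\quad\text{for some }q_j\text{ with }|q_j|\le Cf_S,
\]
and $|\hat e_j|\le f$ on $S^c$.
\item[(b)] $\displaystyle\delta_\tau^2\le C\Big(\frac1n\sum_{|j|\le a\tau}\|v_j\|^2+\tau D+\frac1\tau\Big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The flow.} Take $\omega(u)=2\pi u$, $\varphi=-1$ and $a=L/\pi$. Let $f$ equal $\avg s$ on $S$ and $\avg x$ on $S^c$. Transform the equation $\dot e=Ge+s-s^\star-\Lambda$ and apply $P$, which annihilates $s^\star$ and $\mathcal C$. This gives (a) with $q_j=(\hat s_j)_S$. The bound on $\ip\mu f$ follows from \eqref{eq:flowenergy}.

Almost everywhere $\ip{\dot x}s=0$. So $\|\dot e\|^2=\ip{\dot e}{Ge}-\ip{\dot x}{s^\star}$, and hence $\|\dot e\|^2\le L^2\|e\|^2-2\frac d{dt}\ip x{s^\star}$. Multiplying by $\chi^2$ and integrating by parts gives
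\[
\sum_j\omega_j^2\|v_j\|^2=\avg\|(\chi e)'\|^2\le2L^2\sum_j\|v_j\|^2+Cn(D+\tau^{-2}).
\]
Up to the last error term, the indices with $|\omega_j|>2L$ thus carry at most half of $\sum_j\|v_j\|^2$. That sum is at least $\delta_\tau^2n$, which proves (b).

\emph{IMGD.} Transforming \eqref{eq:step} and eliminating $\hat x_j$ gives
\begin{equation}\label{eq:dft}
(z_j-1)\hat e_j-\tfrac\eta2(z_j+1)\hat g_j=\hat\nu_j-z_j\beta .
\end{equation}
Fix $a<1/2$, divide by $\frac\eta2(z_j+1)$, and apply $P$. This gives (a) with
\[
\omega(u)=\frac2\eta\tan(\pi u),\qquad \varphi_j=-\frac{2z_j}{\eta(z_j+1)},\qquad q_j=\Big(\hat s_j+\frac{2\hat p_j}{\eta(z_j+1)}\Big)_S,
\]
where $f$ equals $\avg(s+p)$ on $S$ and $\avg m$ on $S^c$. Proposition~\ref{prop:energy} bounds $\ip\mu f$.

The same proposition gives $\delta_\tau^2n\le\|e^t-\frac\eta2g^t\|^2\le C(\|e^t\|^2+\Delta_{t-1})$ throughout the window. It follows that
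\[
\delta_\tau^2n\le C\sum_j\|v_j\|^2+CDn .
\]
It also gives $\avg\|g\|^2\le C(\delta_\tau^2+\tau D)n$ and $\avg\|\nu\|^2\le Dn$. Given $\epsilon\in(0,1)$, take $a$ near $1/2$ and $\tau$ large, so that $|z_j+1|\le\epsilon$ whenever $a\tau-12<|j|\le\tau/2$. For these indices $|z_j-1|\ge1$. So \eqref{eq:dft} and Parseval's identity give
\[
\sum_{|j|>a\tau}\|v_j\|^2\le C\big(\epsilon^2\avg\|g\|^2+\avg\|\nu\|^2+\tau\|\beta\|^2\big)\le Cn\big(\epsilon^2\delta_\tau^2+\tau D+1/\tau\big).
\]
The constants in this paragraph do not depend on $\epsilon$ or $a$. Choosing $\epsilon$ small proves (b).
\end{proof}

\subsection{Bounding One Frequency at a Time}

When little energy is lost, each $v_j$ is close to a low-dimensional subspace that does not depend on the margins. By delocalization, $v_j$ has many coordinates of typical size. Lemma~\ref{lem:pin} and \eqref{eq:feas} then force it to be small.

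\begin{proposition}\label{prop:core}
There is $c_0>0$ such that, outside an event of probability $Cne^{-\sqrt n}$, every window of length $\tau\le\sqrt n$ with $\rho(\tau)\le c_0$ satisfies
\[
\frac1n\sum_{|j|\le a\tau}\|v_j\|^2\le C\big(\rho(\tau)^{7/8}+\tau^7D^2\big).
\]
\end{proposition}

\begin{proof}
Write $\rho=\rho(\tau)$. We choose $c_0$ last. By \eqref{eq:rholow}, a small $c_0$ makes $\tau$ as large a constant as we need.

\emph{Step 1: a scale for each frequency.} Let $N_j(\ell)$ count the frequencies within $\ell/\tau$ of $\omega_j$. Put $\ell_*=\lfloor c_*\tau^{1/17}\rfloor$. Here $c_*\le1$ is so small that Lemma~\ref{lem:few}(b) gives $N_0(\ell_*)\le\ell_*^{-16}n$. Let $\ell_j$ be the largest integer $\ell\le\ell_*$ with $N_j(\ell)\le\ell^{-16}n$, and put $h_j=\ell_j^{-16}$. From $N_j(\ell)\le2\ell\rho n$ and \eqref{eq:rholow} we get
\begin{equation}\label{eq:scales}
\ell_j\ge c\rho^{-1/17},\qquad h_j\ge h_0\ge1/\tau .
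\end{equation}
In particular, every $\ell_j$ is large. Our goal is
\begin{equation}\label{eq:goal}
\|v_j\|\le C\theta_j\sqrt n,\qquad\text{where }\theta_j=h_j\log(1/h_j)+\tau^3D .
\end{equation}

\emph{Step 2: the boundary acts on few coordinates.} Let $I$ consist of the indices with $\mu_i<1/\tau$, together with the $\lceil n/\tau\rceil$ other indices at which $f$ is largest. By Lemma~\ref{lem:few}(a), $|I|\le Cn/\tau$. The sum of $f_i$ over the indices with $\mu_i\ge1/\tau$ is at most $C\tau Dn$. So each $f_i$ outside $I$ is at most $C\tau^2D$, and
\[
\|f_{I^c}\|\le C\varepsilon,\qquad\text{where }\varepsilon=\tau^{3/2}D\sqrt n .
\]

\emph{Step 3: $v_j$ is near a small subspace.} Any $y\in H$ can be written as $y=Py+Yy_{S^c}$. Here $Y$ keeps the off-support coordinates and subtracts each player's off-support total evenly from that player's support. We have $\|Y\|\le C$.

Let $P_j$ be the spectral projection of $G_F$ onto the frequencies within $\ell_j/\tau$ of $\omega_j$. For $|l|\le12$ we have $|\omega_{j+l}-\omega_j|\le\ell_j/(2\tau)$. The operator $B_l=(\ii\omega_{j+l}-G_F)^{-1}(P-P_j)$, with the inverse taken on the range of $P-P_j$, therefore has norm at most $\tau$. Put $o_l=(\hat e_{j+l})_{S^c}$. Lemma~\ref{lem:freq}(a) gives
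\begin{equation}\label{eq:resolve}
\hat e_{j+l}=P_j\hat e_{j+l}+Yo_l+B_l(q_{j+l}+GYo_l)+\varphi_{j+l}B_l\beta .
\end{equation}
Restricting $q_{j+l}$ and $o_l$ to $I$ changes the right side by at most $C\tau\varepsilon$. After this change, the first three terms lie in
\[
V_j=\operatorname{range}P_j+Y\mathbb C^{I\setminus S}+\sum_{|l|\le12}B_l\big(\mathbb C^{I\cap S}+GY\mathbb C^{I\setminus S}\big).
\]
This space has dimension at most $Ch_jn$.

Now insert the last term of \eqref{eq:resolve} into \eqref{eq:v}. On an eigenvector with $|\lambda-\omega_j|>\ell_j/\tau$, it multiplies $\beta$ by the 24th difference, with step $1/\tau$, of the function $u\mapsto\varphi(u)/(\ii\omega(u)-\ii\lambda)$. The 24th derivative of this function is at most $C(\tau/\ell_j)^{25}$ on the relevant interval. The contribution thus has norm at most $C\tau\ell_j^{-25}\|\beta\|\le Ch_j^{3/2}\sqrt n$. Using \eqref{eq:scales}, we obtain
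\begin{equation}\label{eq:near}
\frac{\dist(v_j,V_j)+\dist(v_0,V_0)}{\sqrt{h_jn}}\le C\,\frac{h_j^{3/2}\sqrt n+\tau\varepsilon}{\sqrt{h_jn}}\le C\theta_j .
\end{equation}

\emph{Step 4: $v_j$ has many large coordinates.} For a small constant $\gamma\le\kappa/2$, let
\[
U=\{i\in S:|v_j(i)|>\gamma\|v_j\|/\sqrt n\},
\]
and suppose that $|U|\le\gamma n$. Since $|U\cup I|\le\kappa n$, the vector $v'=(v_j)_{U\cup I}$ has at most $\kappa n$ nonzero entries. It satisfies $\|v_j-v'\|\le\sqrt2\gamma\|v_j\|+C\varepsilon$. The set $J=S\setminus(U\cup I)$ contains at least $n/(2R^2)$ actions of each player.

By Lemma~\ref{lem:freq}(a) and $|\omega_{j+l}-\omega_j|\le C/\tau$, there is $\Lambda$ with
\[
\|(Gv_j-\ii\omega_jv_j-\Lambda)_J\|\le C(\varepsilon+\sqrt n/\tau).
\]
Since $v'$ vanishes on $J$, delocalization gives
\[
\kappa\|v'\|\le\|(Gv'-\Lambda)_J\|\le C\big(\gamma\|v_j\|+\varepsilon+\sqrt n/\tau\big).
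\]
For small enough $\gamma$ this yields $\|v_j\|\le C(\varepsilon+\sqrt n/\tau)$, which implies \eqref{eq:goal}. Fix such a $\gamma$. We may now assume that $|U|>\gamma n$.

\emph{Step 5: small margins bound $v_j$.} Let $V$ be the real span of the real and imaginary parts of $V_j+V_0$. Given $S$, $\tau$ and $j$, the number $h_j$ is fixed, and $V$ depends only on $I$. There are at most $h_j^{-Ch_jn}$ choices of $I$. Apply Lemma~\ref{lem:pin} to this family, with $h=h_j$ and with $\gamma^4/16$ in place of $\gamma$. A union bound over $\tau$ and $j$ gives the stated probability. The exceptional event does not depend on the trajectory.

First let $j=0$. The vector $v_0$ is real and has sum zero, and $\|v_0\|_1\ge\gamma^2\sqrt n\|v_0\|$. Its negative part carries half of its $\ell_1$ norm. The coordinates of size below $u=\gamma^2\|v_0\|/(8\sqrt n)$ contribute at most $\gamma^2\sqrt n\|v_0\|/4$. By Cauchy--Schwarz, $-v_0(i)\ge u$ for at least $\gamma^4n/16$ indices. Lemma~\ref{lem:pin} with $y=-v_0$, together with \eqref{eq:feas} and \eqref{eq:near}, gives \eqref{eq:goal} for $j=0$.

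Now let $j\ne0$. Since $\theta_0\le\theta_j$, we may assume that $\|v_j\|\ge K\|v_0\|$ for a large constant $K$. One of the four vectors $\pm\re v_j$, $\pm\im v_j$, say $y^\circ$, exceeds $\gamma\|v_j\|/(2\sqrt n)$ on at least $\gamma n/4$ indices. For large $K$, at most $\gamma n/8$ indices have $|v_0(i)|>\gamma\|v_j\|/(4\sqrt n)$. So $y=y^\circ-v_0$ is at least $\gamma\|v_j\|/(4\sqrt n)$ on $\gamma n/8$ indices. By \eqref{eq:feas}, $y\le Cx^\star$. Lemma~\ref{lem:pin} and \eqref{eq:near} give \eqref{eq:goal}.

\emph{Step 6: summation.} We claim that at most $C\ell^{17}$ indices $j$ have $\ell_j\le\ell$. For $\ell\ge\ell_*$, this holds because there are only $C\tau$ indices. For $\ell<\ell_*$, each such $j$ has $N_j(\ell+1)>(\ell+1)^{-16}n$. On the other hand $\sum_jN_j(\ell+1)\le C\ell n$, because the $\omega_j$ are $c/\tau$-separated. This proves the claim. Summing over dyadic ranges of $\ell_j$ and using \eqref{eq:scales}, we get
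\[
\sum_jh_j^2\log^2(1/h_j)\le C\rho^{15/17}\log^2(1/\rho)\le C\rho^{7/8}.
\]
The terms $\tau^3D$ contribute at most $C\tau^7D^2$ to $\sum_j\theta_j^2$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The exceptional events have total probability at most $\exp(-n^{1/3})$. If $\rho(\tau)>c_0$, then \eqref{eq:rec} follows from $\delta_T\le R$. Otherwise, note that the interval $[\lceil T/2\rceil,T]$ contains at least $T/(8\tau)$ nonoverlapping intervals of length $\tau+1$. One of them gives a window with $D\le8\delta_{\lceil T/2\rceil}^2/T$.

Combine Lemma~\ref{lem:freq}(b) and Proposition~\ref{prop:core} on this window. Using $\tau D\le1/\tau+\tau^3D^2$, the bound \eqref{eq:rholow}, and the monotonicity of $\delta_t$, we get $\delta_T^2\le C(\rho(\tau)^{7/8}+\tau^7D^2)$. This is \eqref{eq:rec}.

For the bound on $\Rad(T)$, bounded $T$ is covered by \eqref{eq:rholow}. For larger $T$ take $\tau=\lceil T^{1/4}\rceil$, so that $\tau^{7/2}/T\le C\tau^{-1/2}\le C\rho(\tau)^{7/16}$.
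\end{proof}

\subsection{A Cluster of Frequencies Sustains a Cycle}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $\epsilon=\min(1,1/\eta)/4$. There is a number $\lambda_0$ with $d\ge c\rho(T)n$ frequencies within $\epsilon/T$ of it. Let $V$ be the complex span of their eigenvectors. For $v\in V$ write
\[
Gv=G_Fv+\Lambda+Zv,\qquad\text{with }Zv\text{ supported on }S^c .
\]
This determines a linear map $Z$ of norm at most $C$.

By Lemma~\ref{lem:few}(a), there is $\theta=c\rho(T)\le1$ such that at most $d/2$ margins are below $\theta$. The vectors $v+Zv$ that vanish at these indices form a space of dimension at least $d/2$. Choose an extreme point of its intersection with $\{\|\cdot\|_\infty\le\theta\}$. This point has at least $d/2$ coordinates of modulus $\theta$, since otherwise some nonzero vector of the space would vanish on all such coordinates. We obtain $v\in V$ with
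\[
|v+Zv|\le\mu,\qquad c\rho(T)^{3/2}\sqrt n\le\|v\|\le\sqrt{2n}.
\]
Put $\tilde x^t=x^\star+\re(\exp(\ii\vartheta t)v)$. Here $\vartheta=\lambda_0$ for the flow, and $\vartheta=2\arctan(\eta\lambda_0/2)$ for \ref{eq:imgd}; the latter is the rotation angle found in \cite{XB26}. Multiplying $v$ by $\ii$ if necessary, we may assume that $\|\tilde x^T-x^\star\|\ge\|v\|/\sqrt2$.

The path $\tilde x$ stays in $X$ and is supported on $S$. For every complex $\zeta$ with $|\zeta|\le1$, the vector $s^\star-\re(\zeta Zv)$ is nonnegative and supported on $S^c$. With these multipliers, $\tilde x$ follows the dynamics exactly once the costs at time $t$ are changed by $\re(\zeta_t(\ii\lambda_0-G_F)v)$. Here $\zeta_t=\exp(\ii\vartheta t)$ for the flow, and $\zeta_t$ is the mean of $\exp(\ii\vartheta t)$ and $\exp(\ii\vartheta(t+1))$ for \ref{eq:imgd}. This change has norm at most $\epsilon\|v\|/T$.

By monotonicity, a change of costs of norm $r$ increases the distance between two flows at rate at most $r$. By nonexpansiveness, it increases the distance between two \ref{eq:imgd} trajectories by at most $\eta r$ per step. The true trajectory from $\tilde x^0$ is therefore within $\|v\|/4$ of $\tilde x^T$ at time $T$. Hence $\Rad(T)\ge c\rho(T)^{3/2}$.
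\end{proof}

\section{Smoothed Games}

Let $\bar A$ and $\bar b$ be arbitrary subject to $\|\bar A\|\le1$ and $\|\bar b\|\le\sqrt n$, and let
\[
A=\bar A+\sigma W/\sqrt n,
\]
where $W$ has independent, identically distributed entries. We consider two models.
\begin{enumerate}
\item[(G)] The entries of $W$ are standard Gaussian, and $b=\bar b$. With $\bar b=0$ this is the usual smoothed model of a matrix game.
\item[(U)] The entries have mean zero, variance one and a bounded density, and their law is a Lipschitz image of a Gaussian. The costs are $b=\bar b+\sigma\xi$, with $\xi$ an independent standard Gaussian vector.
\end{enumerate}
Model (U) allows uniform entries with Gaussian costs, the combination used in the experiments of \cite{XB26}. Constants may now depend on the law of the entries. In both models $\|W\|\le C\sqrt n$ with probability $1-e^{-cn}$, so the perturbation of the matrix has spectral norm $O(\sigma)$.

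\begin{theorem}\label{thm:smooth}
Fix $\sigma,\eta>0$, $R\ge2$ and one of the two models. For all large $n$ and all $\bar A,\bar b$ as above, the following holds with probability at least $1-2\exp(-n^{1/3})$. If $\|x^\star\|\le R\sqrt n$, then every trajectory of the flow or of \ref{eq:imgd} with $\delta_0\le R$ satisfies, for all integers $T\ge1$,
\[
\delta_T\le C\,T_*^{-1/7},\qquad\text{where }T_*=\min(T,\sqrt n).
\]
Moreover, the set $\{i:x_i^T>T_*^{-2/21}\}$ differs from the equilibrium support in at most $CT_*^{-2/21}n$ actions. The constant $C$ does not depend on $n$, $\bar A$ or $\bar b$.
\end{theorem}

\subsection{Noise Delocalizes and Removes Clusters}

The next two lemmas use standard random matrix arguments. We include proofs because the support depends on $W$, so the bounds must hold for all supports at once.

\begin{lemma}\label{lem:deloc}
For every $\alpha\in(0,1)$ there is $\kappa>0$ such that $A$ is $(\alpha,\kappa)$-delocalized with probability $1-e^{-cn}$.
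\end{lemma}

\begin{proof}
It suffices to treat $A$ and $A^\top$ separately, and we treat $A$. Suppose the entries have density at most $K$. For a fixed unit vector $v$, the coordinates of $Wv$ are independent and have density at most $\sqrt2K$ \cite{RV15}. For a fixed set $J$ of $\lceil\alpha n\rceil$ rows and a fixed $u\in\mathbb R$, the volume of a ball gives
\[
\mathbb P\big(\|(Av-u\one)_J\|\le3\epsilon\big)\le(C\epsilon)^{|J|}.
\]
Choose $\epsilon\le1$ so that this is at most $8^{-n}$.

There are at most $2^n$ sets $J$. On the event $\|A\|\le C$, only $|u|\le C/\sqrt n$ matters, and $C/\epsilon$ values of $u$ approximate $u\one$ to within $\epsilon$. The unit vectors with at most $\kappa n$ nonzero entries have an $\epsilon/C$-net of size $(C/(\kappa\epsilon))^{\kappa n}$. This is at most $2^n$ for a small enough $\kappa\le\epsilon$. A union bound finishes the proof.
\end{proof}

The second lemma is a finite form of the fact that free convolution with a semicircle law has bounded density \cite{B97}. We use the expansion method of \cite{KKP96}.

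\begin{lemma}\label{lem:wegner}
With probability $1-e^{-n}$, every $S$ with $|S_1|=|S_2|$ satisfies $\rho(\tau)\le C/\tau$ for all integers $1\le\tau\le n^{1/6}$.
\end{lemma}

\begin{proof}
Fix $S$, let $Z$ be the $S_1\times S_2$ submatrix of $A$, and put $\mathcal H=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. By interlacing, the numbers of frequencies and of eigenvalues of $\mathcal H$ in any interval differ by at most four. Let $\zeta$ have imaginary part $w=1/\tau$, and put
\[
\mathcal R=(\mathcal H-\zeta)^{-1},\qquad \mathfrak m=\frac{\tr\mathcal R}{2n},\qquad \bar{\mathfrak m}=\mathbb E\,\mathfrak m .
\]
At most $4wn\im\mathfrak m$ eigenvalues lie within $w$ of $\re\zeta$. As a function of the underlying Gaussian variables, $\mathfrak m$ is $C/(nw^2)$-Lipschitz. Hence
\begin{equation}\label{eq:conc}
\mathbb E|\mathfrak m-\bar{\mathfrak m}|\le\frac C{nw^2},\qquad \mathbb P(|\mathfrak m-\bar{\mathfrak m}|>1)\le4\exp(-cn^{4/3}).
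\end{equation}
Also $\|A\|\le C$ with probability $1-e^{-2n}$ if $C$ is large. Take a union bound over the at most $4^n$ supports, over $\tau$, and over a $w$-grid of values $\re\zeta\in[-C,C]$. It remains to show that $\im\bar{\mathfrak m}\le C$.

Assume $\im\bar{\mathfrak m}\ge1$. Then $M=(\mathbb E\mathcal H-\zeta-\sigma^2\bar{\mathfrak m})^{-1}$ has norm at most $\sigma^{-2}$. With $\mathcal X=\mathcal H-\mathbb E\mathcal H$, we have
\[
M-\mathcal R=M(\mathcal X+\sigma^2\bar{\mathfrak m})\mathcal R .
\]
Taylor's theorem gives $\mathbb E[W_{ij}\Phi(W_{ij})]=\mathbb E\,\Phi'(W_{ij})+O(\sup|\Phi''|)$. Apply this to each term of
\[
\tr(M\mathcal X\mathcal R)=\frac\sigma{\sqrt n}\sum_{i\in S_1,\,j\in S_2}W_{ij}\big((\mathcal RM)_{ij}+(\mathcal RM)_{ji}\big).
\]
The derivative of $(\mathcal RM)_{ji}$ with respect to $W_{ij}$ is $-\sigma n^{-1/2}\big(\mathcal R_{jj}(\mathcal RM)_{ii}+\mathcal R_{ji}(\mathcal RM)_{ji}\big)$, and symmetrically for $(\mathcal RM)_{ij}$.

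Because $Z$ is square, both diagonal blocks of $\mathcal R$ have trace $n\mathfrak m$. The products of diagonal entries therefore contribute $-\sigma^2\mathfrak m\tr(\mathcal RM)$. The other products contribute $O(w^{-2})$ by Cauchy--Schwarz. The second derivatives are $O(n^{-1}w^{-3})$, so the remainders total $O(\sqrt n\,w^{-3})=O(n)$. Thus, by \eqref{eq:conc},
\[
\tr M-2n\bar{\mathfrak m}=\sigma^2\,\mathbb E\big[(\bar{\mathfrak m}-\mathfrak m)\tr(\mathcal RM)\big]+O(n)=O(n).
\]
Since $|\tr M|\le2n/\sigma^2$, we get $|\bar{\mathfrak m}|\le C$.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In model (U), condition on $W$. Lemma~\ref{lem:deloc} supplies the standing assumptions.

In model (G), the row and column sums of $W$ act as the random costs. Let $P_0=I-\one\one^\top/n$ on $\mathbb R^n$, and put
\[
A'=\bar A+\sigma P_0WP_0/\sqrt n,\qquad \xi=(P_0W\one,\,-P_0W^\top\one)/\sqrt n .
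\]
Then $\xi$ is a standard Gaussian vector in $H$, independent of $A'$. On $X$, the gradient fields of $(A,\bar b)$ and $(A',\bar b+\sigma\xi)$ differ by elements of $\mathcal C$. The two games therefore have the same dynamics, equilibrium and frequencies.

If $v$ has at most $\kappa'n$ nonzero entries, then $\|(I-P_0)v\|\le\sqrt{\kappa'}\|v\|$. So $(A-A')v$ is within $C\sqrt{\kappa'}\|v\|$ of a constant vector, and the same holds for the transposes. Hence $A'$ is delocalized, with a smaller constant $\kappa'$, when $A$ is. Condition on $A'$.

In both models, \eqref{eq:rec} and Lemma~\ref{lem:wegner} now give
\begin{equation}\label{eq:rec2}
\delta_T\le C\big(\tau^{-7/16}+\tau^{7/2}\delta_{\lceil T/2\rceil}^2/T\big)\qquad\text{for }1\le\tau\le\min(n^{1/6},T/8).
\end{equation}
We prove by induction that $\delta_T\le BT^{-1/7}$ for $T\le\sqrt n$, where $B$ is a large constant. This is immediate if $T\le(B/R)^7$. Otherwise put $Q=T^{9/7}/B^2$ and $\tau=\lfloor Q^{16/63}\rfloor$. For large $B$ we have $Q\ge1$ and $\tau\le T^{16/49}\le\min(n^{1/6},T/8)$. The induction hypothesis gives $\delta_{\lceil T/2\rceil}^2/T\le2/Q$. So \eqref{eq:rec2} yields
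\[
\delta_T\le CQ^{-1/9}=CB^{2/9}T^{-1/7}\le BT^{-1/7}.
\]
For $T>\sqrt n$, use the monotonicity of $\delta_T$.

Finally, put $\theta=T_*^{-2/21}$. A misclassified action has $\mu_i<2\theta$ or $|x_i^T-x_i^\star|\ge\theta$. By Lemma~\ref{lem:few}(a), there are at most $C\theta n+\delta_T^2n/\theta^2\le C\theta n$ such actions.
\end{proof}

The spread condition can be guaranteed in terms of the unperturbed game.

\begin{proposition}\label{prop:spread}
Suppose that all entries of $\bar A\one$, $\bar A^\top\one$ and $\bar b$ are at most $K$ in absolute value. Then there is $R$, depending only on $K$, $\sigma$ and the law of the entries, such that $\|x^\star\|\le R\sqrt n$ with probability $1-e^{-cn}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:deloc} with $\alpha=1/2$. Let $v$ keep the $\lfloor\kappa n\rfloor$ largest coordinates of $x^\star$. The others are at most $2/\kappa$, so $\|x^\star-v\|\le C\sqrt n$. The set $J=\{i:s_i^\star\le2\|s^\star\|_1/n\}$ contains at least half of each player's actions. Delocalization and \eqref{eq:kkt} give
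\[
\|x^\star\|\le C_1\big(\sqrt n+\|s^\star\|_1/\sqrt n\big).
\]
Let $d=G\one+b$. By \eqref{eq:kkt} and skew-symmetry, for every $M>0$,
\[
\|s^\star\|_1=\ip{\one-x^\star}{s^\star}=\ip{x^\star-\one}d\le4Mn+\|x^\star\|\,\big\|(|d|-M)_+\big\| .
\]
The coordinates of $d$ have bounded fourth moments, so $\mathbb E\|(|d|-M)_+\|\le C\sqrt n/M$. This norm is a $C$-Lipschitz function of the underlying Gaussian variables. For a large constant $M$, it is therefore at most $\sqrt n/(2C_1)$ with probability $1-e^{-cn}$. Substituting gives $\|x^\star\|\le2C_1(1+4M)\sqrt n$.
\end{proof}

\subsection{Plain Gradient Descent}

The flow contracts on a time scale that does not depend on $n$. An explicit method therefore needs to track it only for that long.

\begin{theorem}\label{thm:gd}
Fix $\sigma>0$, $R\ge2$ and one of the two models. There are $\eta_0,C>0$ such that, for all large $n$, the following holds with probability at least $1-3\exp(-n^{1/3})$. If $\|x^\star\|\le R\sqrt n$, then for every $\eta\in(0,\eta_0]$, every trajectory of GD or AGD with $\delta_0\le R$ satisfies
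\[
\delta_t\le C\big(\eta^{1/9}+n^{-1/14}\big)\qquad\text{for all }t\ge\eta^{-16/9}.
\]
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:smooth} for the flow only, so no constant depends on $\eta$. We may assume that $\|A\|\le C$ and $\|b\|\le C\sqrt n$. Let $y(u)$ interpolate the iterates linearly, with $y(\eta t)=x^t$. Let $x(u)$ be the flow from $x^0$.

As long as $\delta_t\le R+1$, both methods satisfy, for $u\in(\eta t,\eta(t+1))$,
\[
\dot y=Gy+b+r-\nu,\qquad \|r\|\le C\eta\sqrt n,\qquad \|x^{t+1}-y\|\le C\eta\sqrt n .
\]
Here $\nu$ lies in the normal cone of $X$ at $x^{t+1}$, and $\|\nu\|\le C\sqrt n$. Skew-symmetry and the normal cone inequalities for the two paths give
\[
\frac12\frac d{du}\|y-x\|^2\le\ip{y-x}r+\ip{x^{t+1}-y}\nu\le C\eta n .
\]
Put $U=\eta^{-7/9}$. For $u\le3U$ we get $\|y(u)-x(u)\|\le C\eta^{1/9}\sqrt n$. For small $\eta_0$, this also maintains the condition $\delta_t\le R+1$. Theorem~\ref{thm:smooth} now gives the claimed bound whenever $\eta t\in[U,3U]$. That bound is below $R$, so we may restart at step $\lceil U/\eta\rceil$ and repeat.
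\end{proof}

\section{Discussion}

\subsection{Rates and Constants}

Our bounds determine when cycles vanish under the standing assumptions, but they do not determine the exact rate. In smoothed games with spread equilibria, they place $\Rad(T)$ between $cT^{-3/2}$ and $CT^{-1/7}$ for $T\le\sqrt n$. The constants are also large; the one from Lemma~\ref{lem:hit} is already exponential in $1/\sigma^2$. The results therefore describe large games and do not predict running times for small ones.

The normalization matters as well. Noise is measured against the spectral norm of the game. Error is measured by relative Euclidean distance, and we claim no corresponding bound on the duality gap. Finally, each step of \ref{eq:imgd} requires solving a strongly monotone variational inequality. The methods in Theorem~\ref{thm:gd} need only gradients and projections.

\subsection{Support Identification}

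Xue and Bailey \cite{XB26} suggest finding the support with another algorithm and then switching to IMGD. In the setting of Theorem~\ref{thm:smooth}, IMGD finds all but an $\epsilon$ fraction of the support by itself. For large $n$ it needs $O(\epsilon^{-21/2})$ steps, independently of $n$. We do not address exact identification, which their hybrid method would need in order to avoid recomputing its inverse.

\section{Conclusion}

We proved that in large smoothed zero-sum games with spread equilibria, the simplex constraints remove all but a vanishing part of the rotation of gradient dynamics. This holds from spread starting points for the projected flow, for IMGD at every fixed learning rate, and for plain gradient descent as its learning rate decreases. For delocalized matrices with Gaussian costs and spread equilibria, the only obstruction is a cluster containing a constant fraction of the frequencies. It remains open to find the sharp smoothed rate and to extend the characterization to sparse games, which are not delocalized.

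\end{document}
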